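# Multi-Label Learning with Linear-Fractional Losses: A Trichotomy for Consistent Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many scores a consistent convex surrogate must learn for the linear-fractional multi-label losses introduced by Mao, Mohri and Zhong (2024), who state that one score per label always suffices. Under mild sign conditions on the coefficients, only three answers occur for $l$ labels: exactly $l$, $(1-o(1))\,l^2$, and $2^{(1-o(1))l}$. The denominator of the loss decides among them, and the exponential case holds unless its coefficients satisfy one linear equation. Our lower bounds apply to all convex surrogates and all decoders. In particular, the guarantee stated for the multi-label logistic loss is false, and for almost every loss in the family no convex surrogate with subexponentially many scores can restore it. The exponential bound is robust: polynomially many scores leave an inverse-polynomial excess error, and we construct surrogates matching this up to the degree of the polynomial. We also extend the lower bound to non-linear transforms of the Hamming and $F$-measure losses.

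## 1 Introduction

A multi-label classifier returns a set of tags, and it is usually judged by comparing that set with the true one. The Hamming loss, the $F$-measure, the Jaccard index and the Tversky index all do so through a ratio of two linear combinations of true and false positives and negatives. These ratios are hard to optimize directly. Learning algorithms therefore fit a vector of scores with a convex surrogate loss and decode it into a set. Each score is a function that must be learned, so their number is a basic measure of the cost of the method.

For the Hamming loss with $l$ labels, $l$ scores give Bayes-consistency (Gao and Zhou, 2011). For the $F$-measure, $l^2+1$ statistics determine the optimal prediction (Dembczyński et al., 2011), and there are consistent convex surrogates of that dimension (Nowak-Vila et al., 2019; Zhang et al., 2020). Mao et al. (2024) sought a common treatment. They defined the family of instance-wise linear-fractional losses, by analogy with the population metrics of Koyejo et al. (2015). They then proposed surrogates with $l$ scores and stated $\mathcal H$-consistency bounds (Awasthi et al., 2022) for every loss in the family. For which of these losses can such a guarantee hold?

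Lower bounds are expressed through the convex calibration dimension of Ramaswamy and Agarwal (2016). Their method needs a distribution under which many predictions are optimal at once. For functions of the Hamming distance, the uniform distribution serves. Two further losses were treated recently. Zhang (2026a) placed the dimension of the $F_1$ loss between $(\frac{2}{3\sqrt3}-o(1))l^2$ and $l^2-l+1$. Zhang (2026b) placed that of the Jaccard loss between $2^{l-1}$ and $2^l-1$, and gave approximately consistent surrogates of polynomial dimension. Both lower bounds use a distribution tailored to one loss. Which behavior is typical of the family, and do intermediate ones exist?

**Our Contributions.** We answer these questions for all *regular* linear-fractional losses (Definition 2), which include the four examples above.

In Section 3, we show with two labels that the multi-label logistic loss is not consistent for the $F_1$ loss, and we locate the step of its analysis that fails.

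In Section 4, we prove our main result: the number of scores required is $l$, $(1-o(1))l^2$ or $2^{(1-o(1))l}$, and the last case is generic. The exponential bound uses a new way of producing ties. We make many predictions equivalent to first order, and let the variance of the number of true positives select a large symmetric family among them. For the Jaccard loss itself, the bound of Zhang (2026b) is sharper than ours in the lower-order term.

We then show that, in the exponential case, the number of scores is polynomially related to the inverse of the attainable accuracy (Section 5). Finally, we treat non-linear transforms of the losses of polynomial dimension (Section 6).

## 2 Preliminaries

**Multi-label learning.** Let $\mathcal Y$ be the set of subsets of $[l]$, identified with their indicator vectors in $\{0,1\}^l$. We write $L(z,y)$ for the loss of predicting $z$ when the truth is $y$. For a distribution $p$ on $\mathcal Y$, the conditional error and conditional regret are
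$$\mathcal C(z,p)=\sum_y p_yL(z,y),\qquad \Delta\mathcal C(z,p)=\mathcal C(z,p)-\min_{z'}\mathcal C(z',p).$$
A prediction with zero regret is called *optimal*.

**Surrogates and consistency.** A *convex surrogate with $d\ge1$ scores* consists of a convex set $\Theta\subseteq\mathbb R^d$, convex functions $\widetilde L(\cdot,y)\colon\Theta\to\mathbb R_+$, and an arbitrary decoder $\mathrm{pred}\colon\Theta\to\mathcal Y$. Its conditional error $\widetilde{\mathcal C}(\theta,p)$ and regret $\Delta\widetilde{\mathcal C}(\theta,p)$ are defined as above, with an infimum over $\Theta$.

**Definition 1.** The *bias* of a surrogate is the supremum of $\Delta\mathcal C(z,p)$ over the pairs $(z,p)$ for which some sequence $(\theta_n)$ satisfies $\mathrm{pred}(\theta_n)=z$ and $\Delta\widetilde{\mathcal C}(\theta_n,p)\to0$. The *convex calibration dimension* $\mathrm{CCdim}(L)$ is the least number of scores of a convex surrogate with zero bias.

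Zero bias is the usual notion of calibration, which is equivalent to Bayes-consistency (Ramaswamy and Agarwal, 2016). For a set $\mathcal H$ of functions from the input space to $\Theta$, an $\mathcal H$-consistency bound is an inequality
$$\mathcal R_L(h)-\mathcal R_L^*(\mathcal H)+\mathcal M_L(\mathcal H)\le\Gamma\big(\mathcal R_{\widetilde L}(h)-\mathcal R^*_{\widetilde L}(\mathcal H)+\mathcal M_{\widetilde L}(\mathcal H)\big)\tag{1}$$
valid for all $h\in\mathcal H$ and all distributions, with $\Gamma$ concave and non-decreasing. Here $\mathcal R$ is the expected loss and $\mathcal R^*$ its infimum over $\mathcal H$. The minimizability gap $\mathcal M$ is $\mathcal R^*$ minus the expected pointwise infimum of the conditional error.

Call $\mathcal H$ *complete* if it attains every point of $\Theta$ at each input. If $\mathcal H$ is complete and the decoder is onto, then (1) applied to a single input shows that $\Gamma(0^+)$ is at least the bias. Our lower bounds therefore also limit $\mathcal H$-consistency bounds.

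**Linear-fractional losses.** Let $\mathsf{TP}=|z\cap y|$, $\mathsf{FP}=|z\setminus y|$, $\mathsf{FN}=|y\setminus z|$ and $\mathsf{TN}=l-|z\cup y|$. A linear-fractional loss is a ratio of two affine functions of these counts.

**Definition 2.** A linear-fractional loss is *regular* if it has the form
$$L(z,y)=\frac{A(z,y)}{D(z,y)}=\frac{a_{10}\mathsf{FP}+a_{01}\mathsf{FN}}{b_0+b_{11}\mathsf{TP}+b_{10}\mathsf{FP}+b_{01}\mathsf{FN}+b_{00}\mathsf{TN}},$$
with $0/0=0$, where all coefficients are non-negative and $a_{10}$, $a_{01}$, $b_{10}$, $b_{01}$ and $b_{11}+b_{00}$ are positive.

The form of the numerator says that the loss vanishes exactly at $z=y$, which excludes precision and recall. The condition $b_{10},b_{01}>0$ bounds the loss by $L_{\max}=\max\{a_{10}/b_{10},a_{01}/b_{01}\}$ for every $l$. The last condition excludes denominators that count only errors, as in the subset $0/1$ loss, whose dimension is known to be $2^l-1$ (Ramaswamy and Agarwal, 2016). In asymptotic statements, the coefficients are fixed and $l\to\infty$.

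## 3 Existing surrogates with one score per label

The multi-label logistic loss of Mao et al. (2024) takes $\theta\in\mathbb R^l$ and predicts $\{i:\theta_i\ge0\}$. With $w_z=1-\mathcal C(z,p)$, its conditional error is
$$\sum_z w_z\log\sum_{z'}e^{2\langle z'-z,\theta\rangle}=\sum_{i=1}^l\Big[\Big(\sum_z w_z\Big)\log(2\cosh\theta_i)-\theta_i\sum_z w_z(2z_i-1)\Big].$$
Mohri and Zhong (2026) use this factorization for fast evaluation. It also shows that the minimizer satisfies $\tanh\theta_i=\sum_zw_z(2z_i-1)/\sum_zw_z$.

Take the $F_1$ loss with $l=2$, $p_{\{1\}}=3/4$ and $p_{\{2\}}=1/4$. The weights of $\emptyset,\{1\},\{2\},\{1,2\}$ are $0,\frac34,\frac14,\frac23$. Thus $\tanh\theta=(\frac7{10},\frac1{10})$, and the prediction is $\{1,2\}$, whereas $\{1\}$ is optimal. This proves the following.

**Proposition 3.** *With two labels, the multi-label logistic loss has bias at least $1/12$ for the $F_1$ loss.*

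The bound $\Gamma(t)=2\sqrt t$ stated for general losses in Section 5 of Mao et al. (2024) is therefore false. Its proof changes the softmax probabilities of two label sets, keeps all the others fixed, and assumes that some hypothesis realizes the result. With $l$ scores, only product distributions are realizable. We next ask what any other convex surrogate could achieve.

## 4 Trichotomy for linear-fractional losses

Write the denominator in terms of the two sizes and the overlap:
$$D(z,y)=b_0+b_{00}l+\gamma_1|z|+\gamma_2|y|+\gamma|z\cap y|,$$
$$\gamma_1=b_{10}-b_{00},\qquad\gamma_2=b_{01}-b_{00},\qquad\gamma=b_{11}+b_{00}-b_{10}-b_{01}.$$

**Theorem 4.** *Let $L$ be a regular linear-fractional loss.*

1. *If $\gamma=0$ and $\gamma_1\gamma_2=0$, then $\mathrm{CCdim}(L)=l$.*
2. *If $\gamma=0$ and $\gamma_1\gamma_2\ne0$, then $(1-o(1))\,l^2\le\mathrm{CCdim}(L)\le l^2-l+1$.*
3. *If $\gamma\ne0$, then $2^{(1-o(1))l}\le\mathrm{CCdim}(L)\le2^l-1$.*

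*Each upper bound is attained by a surrogate satisfying (1), for complete $\mathcal H$, with $\Gamma(t)$ proportional to $\sqrt t$.*

The numerator plays no role in the classification. Some examples follow.

| Loss | $(b_{11},b_{10},b_{01},b_{00})$ | Scores required |
|---|---|---|
| Hamming | $(1,1,1,1)$ | $l$ |
| $F_\beta$ | $(1+\beta^2,1,\beta^2,0)$ | $(1-o(1))l^2$ |
| Jaccard | $(1,1,1,0)$ | $2^{(1-o(1))l}$ |
| Rogers–Tanimoto | $(1,2,2,1)$ | $2^{(1-o(1))l}$ |
| Tversky, $\alpha+\beta\ne1$ | $(1,\alpha,\beta,0)$ | $2^{(1-o(1))l}$ |

Parts 1 and 2 are proved in Appendix B, and part 3 in Appendix C. The upper bounds come from standard least-squares surrogates.

For the lower bounds in parts 2 and 3, we start from an idea of Zhang (2026a). We reserve a small *core* of labels and choose marginals under which all supersets of the core have the same loss at the expected confusion matrix.

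When $\gamma=0$, these ties are exact, but they use only a small fraction of the possible sizes of $y$. Adding the other sizes breaks them. We restore almost all of their dimension with a bounded number of *control labels*, each responsible for one group of prediction sizes.

When $\gamma\ne0$, the loss is curved in $\mathsf{TP}$, so the variance of $\mathsf{TP}$ decides among the supersets of the core. For either sign of the curvature, we shape this variance so that an optimal prediction contains about half of the remaining labels. By symmetry, all such sets of the same size are optimal. An eigenvalue computation shows that their loss vectors span a space of exponential dimension.

**Corollary 5.** *For large $l$, a regular linear-fractional loss has a consistent convex surrogate with $l$ scores if and only if its denominator depends only on the prediction or only on the truth. Among the Tversky losses $1-\mathsf{TP}/(\mathsf{TP}+\alpha\mathsf{FP}+\beta\mathsf{FN})$ with $\alpha,\beta>0$, the $F$-measure losses are the only ones of subexponential dimension.*

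Thus the general guarantees of Mao et al. (2024) also fail for their other convex surrogates: the sum-exponential loss and the constrained exponential, hinge and squared hinge losses. Our results do not contradict their guarantees for the Hamming loss, and they do not concern non-convex surrogates.

## 5 Extension: approximate consistency

A lower bound for exact consistency would matter little if a small surrogate could have exponentially small bias. The next result rules this out, and shows that inverse-polynomial bias is attainable.

**Theorem 6.** *Let $L$ be a regular linear-fractional loss with $\gamma\ne0$.*

1. *For every $\delta\in(0,1)$ there is a constant $C$ such that, for large $l$, every convex surrogate with $d\le2^{(1-\delta)l}$ scores has bias at least $(ld)^{-C}$.*
2. *There is a constant $C'$ such that, for every $\epsilon\in(0,1/2]$, some convex surrogate with $O(l^3\epsilon^{-C'})$ scores has bias at most $\epsilon$.*

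Up to powers of $l$, the number of scores needed for bias $\epsilon$ is therefore $\min\{2^l,1/\epsilon\}^{\Theta(1)}$.

Part 1 is proved in Appendix C and implies the lower bound in Theorem 4(3). Part 2 is proved in Appendix D. It extends to the whole family the polynomial-dimensional approximation that Zhang (2026b) obtained for the Jaccard loss with MinHash.

## 6 Extension: non-linear transforms

Mao et al. (2024) also suggest non-linear fractional functions of the confusion matrix. Our argument covers increasing transforms of the losses in the first two cases of Theorem 4.

**Theorem 7.** *Let $L$ be regular with $\gamma=0$. Let $\varphi$ be a rational function with no pole in $[0,L_{\max}]$ and with $\varphi'>0$ on $(0,L_{\max})$.*

1. *If $\varphi$ is not a polynomial, then $\mathrm{CCdim}(\varphi\circ L)=2^{(1-o(1))l}$.*
2. *If $\varphi$ is a polynomial of degree $n\ge2$, then $\mathrm{CCdim}(\varphi\circ L)$ is $\Omega(l^n)$ and $O(l^{n+1})$. It is $\Theta(l^n)$ when $\gamma_1\gamma_2=0$.*

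The proof is in Appendix C.4. The Jaccard loss is the transform $t\mapsto2t/(1+t)$ of the $F_1$ loss. By Theorem 7, every other non-polynomial transform of this kind produces the same exponential jump.

## 7 Conclusion

We classified the regular linear-fractional losses by the number of scores that consistent convex learning requires. One score per label suffices only when the denominator ignores the prediction or the truth. If it depends on both sizes, about $l^2$ scores are needed. If it also depends on the overlap, the number needed has the same exponential rate as treating each label set as its own class. For those losses, polynomially many scores can give only approximate consistency.

## Appendix A. Auxiliary definitions and results

### A.1 General tools

The results of this subsection hold for any loss $L$. The first is the least-squares construction of Ramaswamy et al. (2013), with an approximation error added.

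**Lemma 8.** *Suppose that $|L(z,y)-\langle\Phi(z),\Psi(y)\rangle-c(z)-c'(y)|\le\epsilon/2$ for all $z,y$, where $\Phi$ and $\Psi$ take values in $\mathbb R^d$. Then some convex surrogate with $d$ scores has bias at most $\epsilon$. For complete $\mathcal H$, it satisfies (1) with $\Gamma(t)=\epsilon+2\max_z\|\Phi(z)\|\sqrt t$.*

*Proof.* Let $\widetilde L(\theta,y)=\|\theta-\Psi(y)\|^2$, and decode $\theta$ to a minimizer $z$ of $\langle\Phi(z),\theta\rangle+c(z)$. With $\bar\theta=\sum_yp_y\Psi(y)$, the surrogate regret is $\|\theta-\bar\theta\|^2$. For an optimal $z^*$,
$$\Delta\mathcal C(z,p)\le\epsilon+\langle\Phi(z)-\Phi(z^*),\bar\theta-\theta\rangle\le\Gamma(\|\theta-\bar\theta\|^2).$$
Averaging over inputs and applying Jensen's inequality gives (1). ∎

The next lemma is a form of the subspace argument of Ramaswamy and Agarwal (2016); see also Finocchiaro et al. (2021). We prove it in a version that allows positive bias.

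**Lemma 9.** *Fix a convex surrogate with $d$ scores and a distribution $p$ with support $\Sigma$. There are $z_0\in\mathcal Y$ and vectors $g_y\in\mathbb R^d$, $y\in\Sigma$, with $\sum_yp_yg_y=0$, such that the following holds. For every distribution $q$ on $\Sigma$ with $\sum_yq_yg_y=0$, the bias is at least $\Delta\mathcal C(z_0,q)$.*

*Proof.* Extend $\widetilde L_y=\widetilde L(\cdot,y)$ by $+\infty$ outside $\Theta$. For proper convex functions with a common domain, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Evaluating at the origin gives vectors $g_y$ with
$$\sum_yp_yg_y=0,\qquad\inf_\theta\widetilde{\mathcal C}(\theta,p)=-\sum_yp_y\widetilde L_y^*(g_y).$$
The functions $e_y(\theta)=\widetilde L_y(\theta)+\widetilde L_y^*(g_y)-\langle g_y,\theta\rangle$ are non-negative, and $\sum_yp_ye_y=\Delta\widetilde{\mathcal C}(\cdot,p)$.

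Take a minimizing sequence $(\theta_n)$ for $p$, and pass to a subsequence on which the decoder has a constant value $z_0$. Then $e_y(\theta_n)\to0$ for every $y\in\Sigma$. For $q$ as in the statement, $\widetilde{\mathcal C}(\cdot,q)$ differs from $\sum_yq_ye_y$ by a constant. So $(\theta_n)$ is also minimizing for $q$. ∎

**Corollary 10.** *For any $p$, $\mathrm{CCdim}(L)$ is at least the dimension of the span of the functions $L(z,\cdot)-L(z',\cdot)$ on the support of $p$, where $z,z'$ range over the optimal predictions.*

*Proof.* Suppose the bias is zero. The space $E=\{v\in\mathbb R^\Sigma:\sum_yv_yg_y=0\}$ has codimension at most $d$. For small $v\in E$, the prediction $z_0$ is optimal for $p$ and for the normalizations of $p\pm v$. Hence $L(z,\cdot)-L(z_0,\cdot)$ is orthogonal to $E$ for every $z$ that is optimal for $p$. ∎

### A.2 Neutral marginals

From now on $L$ is regular and $s=a_{10}+a_{01}$. Complementing both $z$ and $y$ exchanges the indices $11$ and $00$, and the indices $10$ and $01$. It preserves the three cases of Theorem 4 and only renames predictions and outcomes. **We may therefore assume $b_{11}>0$.** In particular, $D(z,y)\ge\min\{b_{11},b_{01}\}\,|y|$.

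Let $|y|=m$ with $1\le m\le l-1$. The number $\rho_m=L([l],y)$ depends only on $m$. Set
$$\kappa_m=s+\gamma\rho_m,\qquad\nu_m=a_{10}-\gamma_1\rho_m.$$
As in fractional programming (Dinkelbach, 1967), consider $A-\rho_mD$. It vanishes at $z=[l]$. Removing a label $i$ from $z$ changes it by $-\nu_m$ if $y_i=0$, and by $a_{01}+\rho_m(b_{11}-b_{01})=\kappa_m-\nu_m$ if $y_i=1$. Thus, whenever $\kappa_m\ne0$,
$$L(z,y)=\rho_m+\kappa_m\frac{\sum_{i\notin z}(y_i-\pi_m)}{D(z,y)},\qquad\pi_m=\frac{\nu_m}{\kappa_m}.\tag{2}$$

Up to a uniform error $O(1/l)$, the numbers $\rho_m,\kappa_m,\nu_m$ are the values at $u=m/l$ of
$$\rho(u)=\frac{a_{10}(1-u)}{b_{11}u+b_{10}(1-u)},\qquad\kappa(u)=s+\gamma\rho(u),\qquad\nu(u)=a_{10}\frac{b_{11}u+b_{00}(1-u)}{b_{11}u+b_{10}(1-u)}.$$
The function $\rho$ is strictly decreasing and maps $(0,1)$ into $(0,L_{\max})$.

Fix $\eta\in(0,1)$. The *core* is $T=[t]$ with $t=\lceil\eta l\rceil$. If $|y|\approx ul$ and the other labels have marginal $\pi(u)=\nu(u)/\kappa(u)$, then the average marginal in the core is asymptotically
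$$\hat\pi(u)=\pi(u)+\frac{u-\pi(u)}{\eta}.$$

**Lemma 11.** *There is a closed interval $U\subset(0,1)$ of positive length on which $\kappa>0$ and $0<\pi<\hat\pi<1$.*

*Proof.* The continuous function $u\kappa(u)-\nu(u)$ is non-positive at $0$ and equals $a_{01}>0$ at $1$. Let $u_0<1$ be its largest zero in $[0,1]$. For $u\in(u_0,1)$ we have $u\kappa(u)>\nu(u)>0$. Hence $\kappa(u)>0$ and $0<\pi(u)<u$, which gives $\hat\pi(u)>\pi(u)$.

As $u\downarrow u_0$, we have $\pi(u)\to u_0$. If $u_0=0$, this follows from $0<\pi(u)<u$. Otherwise it follows from continuity and $\kappa(u_0)=\nu(u_0)/u_0>0$. Thus $\hat\pi(u)\to u_0<1$, and we can take $U$ slightly to the right of $u_0$. ∎

Constants below may depend on the coefficients, on $\eta$, and on parameters chosen independently of $l$.

## Appendix B. Proofs for denominators without an overlap term

Throughout this appendix, $\gamma=0$. Recall that $A(z,y)=a_{10}|z|+a_{01}|y|-s|z\cap y|$.

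### B.1 Proof of Theorem 4(1)

In this case all four coefficients $b_{ij}$ are positive, so $D>0$ everywhere.

**The case $\gamma_1=0$.** Here $D=D(y)$ and
$$L(z,y)=\frac{a_{01}|y|}{D(y)}+\sum_iz_i\frac{a_{10}-sy_i}{D(y)}.$$
Lemma 8 gives the upper bound. Let $p_y$ be proportional to $D(y)$ times the product distribution with marginals $a_{10}/s$. Then $p$ has full support and every prediction is optimal. The $l$ functions $(a_{10}-sy_i)/D(y)$ are linearly independent, so Corollary 10 gives the lower bound.

**The case $\gamma_2=0$.** Here $D=D(z)$ and
$$L(z,y)=\frac{a_{10}|z|}{D(z)}+\langle\Phi(z),y\rangle,\qquad\Phi_i(z)=\frac{a_{01}-sz_i}{D(z)}.$$
Lemma 8 again gives the upper bound. Under the product distribution with marginals $\omega\in(0,1)$, the expected numerator is $a_{10}(1-\omega)|z|+a_{01}\omega(l-|z|)$. Choose $\omega$ such that
$$\frac{a_{10}(1-\omega)}{a_{01}\omega}=\frac{D([l])}{D(\emptyset)}.$$
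The expected numerator is then proportional to $D(z)$, so every prediction is optimal. The vectors $\Phi(z)$ meet every open orthant, so every nonzero linear form takes both signs on them. Their differences therefore span $\mathbb R^l$, and Corollary 10 applies. ∎

### B.2 Proof of Theorem 4(2)

Write $D(k,m)$ for the denominator when $|z|=k$ and $|y|=m$. Each function $L(\cdot,y)$ is affine on every layer $\{z:|z|=k\}$. Such functions form a space of dimension $l(l-1)+2$ that contains the constants. Lemma 8 thus gives the upper bound $l^2-l+1$.

For the lower bound, fix $\eta$ and let $\Sigma=\{y:1\le|y|\le l-1\}$. Since $\kappa_m=s$, identity (2) shows that every signed measure $p$ on $\Sigma$ satisfies
$$\mathcal C(z,p)=\sum_yp_y\rho_{|y|}+s\sum_{i\notin z}F_i^p(|z|),\qquad F_i^p(k)=\sum_yp_y\frac{y_i-\pi_{|y|}}{D(k,|y|)}.\tag{3}$$

**Step 1: ties on a small range of sizes.** This step generalizes the construction of Zhang (2026a). Let $I=\{m:m/l\in U\}$, so that $|I|=\Omega(l)$. For $m\in I$, consider the vector equal to $\pi_m$ outside $T$ and to $\pi_m+(m-l\pi_m)/t$ on $T$. Its coordinates sum to $m$. By Lemma 11, for large $l$ they lie in $(0,1)$, and those on $T$ exceed $\pi_m$.

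This vector lies in the relative interior of the convex hull of the sets of size $m$. It is therefore the mean of a distribution with full support on those sets. Let $p^0$ be the average of these distributions over $m\in I$. Then $F_i^{p^0}=0$ for $i\notin T$ and $F_i^{p^0}>0$ for $i\in T$. By (3), the optimal predictions for $p^0$ are exactly the supersets of $T$.

**Step 2: control labels.** Let $K=\lceil l/\lfloor(|I|-1)/2\rfloor\rceil$, which is $O(1)$. Split the labels outside $T$ into a set $J$ of $K$ control labels and a set $W$ of $l-t-K$ free labels. Partition $\mathcal K=\{t+K,\dots,l-2\}$ into sets $\mathcal K_i$, $i\in J$, each of size at most $(|I|-1)/2$.

Let $p^1$ be the counting measure on $\Sigma$. By symmetry, $F_i^{p^1}$ is a function $w$ that does not depend on $i$. Choose a number $\Lambda<\min_{0\le k\le l}(l-k)w(k)$.

Since $\gamma_1\gamma_2\ne0$, the affine functions $D(\cdot,m)$ have distinct roots. By partial fractions,
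$$\mathcal Q=\mathrm{span}\Big\{\frac1{D(\cdot,m)}:m\in I\Big\}=\Big\{\frac{P}{\prod_{m\in I}D(\cdot,m)}:\deg P<|I|\Big\}.$$
For each $i\in J$ there is $f_i\in\mathcal Q$ such that
$$f_i(k)=\Lambda-(l-k)w(k)<0\ \text{ for }k\in\mathcal K_i,\qquad f_i(k)>0\ \text{ for }k\in\{0,\dots,l\}\setminus\mathcal K_i.$$
To obtain it, interpolate the prescribed values and add to the numerator a large multiple of $\prod_{k'\in\mathcal K_i}(k-k')^2$.

Take a set of size $m\in I$ that contains the core label $1$ but not $i$. Move unit mass from it to the set obtained by replacing $1$ with $i$. This adds $1/D(\cdot,m)$ to $F_i$ and changes no other $F_{i'}$ with $i'\notin T$. A linear combination of such moves is a signed measure $p^2$, carried by the support of $p^0$, with $F_i^{p^2}=f_i$ on $J$ and $F_i^{p^2}=0$ on $W$.

**Step 3: ties with support $\Sigma$.** For small $\epsilon>0$, the measure $p=p^0+\epsilon(p^1+p^2)$ is positive on $\Sigma$, and all its optimal predictions contain $T$. Normalizing $p$ does not change them. For $z\supseteq T$ of size $k$, (3) reads
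$$\mathcal C(z,p)=\text{const}+s\epsilon\Big[(l-k)w(k)+\sum_{i\in J\setminus z}f_i(k)\Big].$$
The bracket is at least $\Lambda$, with equality when $k\in\mathcal K_i$ and $J\setminus z=\{i\}$. So for $k\in\mathcal K_i$, every set $T\cup(J\setminus\{i\})\cup B$ with $B\subset W$ and $|B|=k-t-K+1$ is optimal. Note that $1\le|B|\le|W|-1$.

**Step 4: dimension.** Fix $j_0\in W$. Exchanging $j$ and $j_0$ in $B$ shows that the span in Corollary 10 contains the functions
$$y\mapsto\frac{y_j-y_{j_0}}{D(k,|y|)},\qquad j\in W\setminus\{j_0\},\quad k\in\mathcal K.$$
These are linearly independent on $\Sigma$. Indeed, the functions $y_j-y_{j_0}$ are independent on each layer $1\le m\le l-1$. A vanishing combination with coefficients $c_{jk}$ therefore satisfies $\sum_kc_{jk}/D(k,m)=0$ for all $j$ and $m$. The Cauchy matrix $(1/D(k,m))_{k\in\mathcal K,\,1\le m\le l-1}$ has full row rank, so all $c_{jk}$ vanish.

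Hence $\mathrm{CCdim}(L)\ge(l-t-K-1)^2=(1-\eta)^2l^2-O(l)$. Since $\eta$ is arbitrary, the result follows. ∎

## Appendix C. Proofs of the exponential lower bounds

Fix $\eta$, and now let $W=[l]\setminus T$ and $N=|W|$. Let $\mathsf u_k$ be the uniform distribution on the sets $T\cup B$ with $B\subseteq W$ and $|B|=k$.

We treat the loss $\varphi\circ L$, where $\varphi$ is $C^3$ on $[0,L_{\max}]$ and $\varphi'>0$ on $(0,L_{\max})$. We assume that some $u\in U$ satisfies
$$\gamma_\varphi:=\gamma+\frac{\kappa(u)\,\varphi''(\rho(u))}{2\varphi'(\rho(u))}\ne0.\tag{4}$$
When $\varphi$ is the identity, this is the condition $\gamma\ne0$. We write $\rho,\kappa,\pi,\hat\pi$ for the values at this $u$.

### C.1 Making a middle layer optimal

**Lemma 12.** *Assume (4). For large $l$, there are an integer $k=(1/2+o(1))N$ and a distribution $p\ge l^{-3}\mathsf u_k$ under which every $T\cup B$ with $B\subseteq W$ and $|B|=k$ is optimal for $\varphi\circ L$.*

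*Proof.* **Step 1: the distribution.** Let $m=\lfloor ul\rfloor$. Let $\tau\in\mathbb R$ and $v\ge0$ be constants, to be chosen in Step 4. Take $N\pi_m+\tau\pm\sqrt{vN}$ with a fair sign, and round it randomly to an adjacent integer $M$, preserving the mean. Then
$$\mathbb EM=N\pi_m+\tau,\qquad\mathrm{Var}\,M=vN+O(1),\qquad|M-\mathbb EM|=O(\sqrt l).$$
Given $M$, let $y$ be the union of a uniform $M$-subset of $W$ and an independent uniform $(m-M)$-subset of $T$. This is well defined for large $l$, since $M/N\to\pi$ and $(m-M)/t\to\hat\pi$. Call this distribution $p^0$, and set
$$p=\big(1-(N+1)l^{-3}\big)p^0+l^{-3}\sum_{k=0}^N\mathsf u_k.$$
The loss is bounded, so conditional errors under $p$ and $p^0$ differ by $O(l^{-2})$. Both the loss and $p$ are invariant under permutations of $W$. It therefore suffices to show that an optimal prediction for $p$ contains $T$ and a fraction $1/2+o(1)$ of $W$.

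**Step 2: expansion of the error.** Fix $z$, and put
$$r=|T\setminus z|,\qquad x=\frac{|W\setminus z|}{N},\qquad S=\sum_{i\notin z}(y_i-\pi_m).$$
Bars denote expectations under $p^0$, and all estimates are uniform in $z$. We have
$$\bar S=r(\hat\pi-\pi+o(1))+\tau x.\tag{5}$$
The variable $S-\bar S$ is the sum of $(x-r/t)(M-\mathbb EM)$ and of two variables that are centered hypergeometric given $M$. Each of these two exceeds $a$ in absolute value with probability at most $2\exp(-2a^2/l)$ (Hoeffding, 1963). Thus $\mathrm{Var}\,S=O(l)$ and $\mathbb E|S-\bar S|^3=O(l^{3/2})$.

Since $|y|=m$ is fixed, $D=\bar D-\gamma(S-\bar S)$, and $D=\Theta(l)$. By (2), the loss is a function of $S$ alone:
$$f(S)=\varphi\Big(\rho_m+\frac{\kappa_mS}{\bar D-\gamma(S-\bar S)}\Big).$$
On the convex hull of the range of $S$, the denominator is $\Theta(l)$ and $|S|\le l$. The argument of $\varphi$ is monotone there, so it stays in $[0,L_{\max}]$. Hence $f''=O(l^{-2})$ and $f'''=O(l^{-3})$ on that interval. Taylor's formula gives
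$$\mathcal C(z,p)=f(\bar S)+\tfrac12f''(\bar S)\,\mathrm{Var}\,S+O(l^{-3/2}).\tag{6}$$

The prediction $[l]$ has error $\varphi(\rho_m)+O(l^{-2})$. By (6), an optimal $z$ thus satisfies
$$\varphi(\rho_m+\kappa_m\bar S/\bar D)\le\varphi(\rho_m)+O(1/l).$$
Since $\varphi$ is increasing and $\kappa\varphi'(\rho)>0$, it follows that $\bar S$ is bounded above by a constant. By (5), $r\le r_0$ for a constant $r_0$.

**Step 3: the limiting error.** Consider any $z$ with $r\le r_0$. Then $\bar S=O(1)$, and differentiation gives
$$f(\bar S)=\varphi(\rho_m)+\frac{\kappa\varphi'(\rho)\bar S+o(1)}{\bar D},\qquad\tfrac12f''(\bar S)=\frac{\kappa\varphi'(\rho)\gamma_\varphi+o(1)}{\bar D^2}.$$
Also $\bar D=N(\Lambda(x)+o(1))$, where $\Lambda$ is an affine function that is positive on $[0,1]$. It is determined by the limiting marginals $\pi$ and $\hat\pi$, so it does not depend on $\tau$ or $v$.

Given $M$, the count $|y\cap(W\setminus z)|$ has mean $xM$ and variance $x(1-x)M(N-M)/(N-1)$. The $r$ omitted core labels change $\mathrm{Var}\,S$ by $O(\sqrt l)$. With $\sigma^2=\pi(1-\pi)$, we get
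$$\mathrm{Var}\,S=N\big(\sigma^2x(1-x)+vx^2+o(1)\big).$$
Substituting into (6),
$$\frac{N\big(\mathcal C(z,p)-\varphi(\rho_m)\big)}{\kappa\varphi'(\rho)}=\frac{r(\hat\pi-\pi)}{\Lambda(x)}+G(x)+o(1),\tag{7}$$
where
$$G(x)=\frac{\tau x}{\Lambda(x)}+\gamma_\varphi\frac{\sigma^2x(1-x)+vx^2}{\Lambda(x)^2}.$$

**Step 4: choice of the parameters.** The variable $\xi=x/\Lambda(x)$ is strictly increasing in $x$, and $(1-x)/\Lambda(x)=(1-\Lambda(1)\xi)/\Lambda(0)$. Therefore
$$G=\Big(\tau+\frac{\gamma_\varphi\sigma^2}{\Lambda(0)}\Big)\xi+\gamma_\varphi\Big(v-\frac{\sigma^2\Lambda(1)}{\Lambda(0)}\Big)\xi^2.$$
Take $v=0$ if $\gamma_\varphi<0$, and $v=2\sigma^2\Lambda(1)/\Lambda(0)$ if $\gamma_\varphi>0$. In both cases the coefficient of $\xi^2$ is positive. Then choose $\tau$ so that the vertex of this parabola corresponds to $x=1/2$.

The continuous function $G$ now has the unique minimizer $1/2$ on $[0,1]$. Compare an optimal prediction, in (7), with one that has $r=0$ and $x=\lfloor N/2\rfloor/N$. Since $\hat\pi>\pi$, the optimal one has $r=0$ for large $l$, and $x=1/2+o(1)$. ∎

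### C.2 From the middle layer to the bias

Let $p$ and $k$ be given by Lemma 12, and let $k_*=\min\{k,N-k\}$. For $k$-subsets $B,B'$ of $W$ with $|B\setminus B'|=e$, the pair $(T\cup B,T\cup B')$ has $\mathsf{FP}=\mathsf{FN}=e$. Its loss is
$$\psi(e)=\varphi\Big(\frac{se}{D_k-\gamma e}\Big),\qquad D_k=b_0+b_{11}(t+k)+b_{00}(N-k).\tag{8}$$
Write $\nabla\psi(e)=\psi(e+1)-\psi(e)$. For $0\le j\le k_*$, set
$$\mu_j=\binom Nj-\binom N{j-1}\ge\frac1l\binom Nj.$$

**Lemma 13.** *Assume (4), let $l$ be large, and let $1\le j\le k_*$. Suppose that on $\{0,\dots,k_*-j\}$ the function $\nabla^j\psi$ has constant sign and absolute value at least $\omega>0$. Then every convex surrogate with $d\le\mu_j-2$ scores has bias at least $l^{-3}45^{-j}\omega$ for $\varphi\circ L$.*

*Proof.* Let $H_j$ be the space of functions on the $k$-subsets of $W$ spanned by the products
$$\chi(B)=\prod_{n=1}^j(1_{i_n\in B}-1_{i_n'\in B}),$$
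where the $2j$ labels $i_n,i_n'$ are distinct. This is the $j$-th eigenspace of the Johnson scheme, and it has dimension $\mu_j$ (Delsarte, 1973; Filmus, 2016). Its elements have mean zero.

Let $B'$ be a uniform $k$-subset of $W$. We claim that there is a number $\lambda$ such that, for all $f\in H_j$ and all $B$,
$$\mathbb E\big[\psi(|B\setminus B'|)f(B')\big]=\lambda f(B),\qquad|\lambda|\ge45^{-j}\omega.\tag{9}$$
It suffices to take $f=\chi$. If $B$ contains both or neither of the labels in some pair, exchanging them shows that both sides vanish. Otherwise, up to the sign of $\chi$, we may assume that $B$ contains every $i_n$. Only sets $B'$ with one label from each pair contribute. Summing over these $2^j$ choices gives
$$\lambda=(-1)^j\frac{\binom{N-2j}{k-j}}{\binom Nk}\,\mathbb E\big[\nabla^j\psi(e')\big].$$
Here $e'\in\{0,\dots,k_*-j\}$ is the size of the difference between a fixed and a uniform $(k-j)$-subset of the other $N-2j$ labels. Its law depends on neither $B$ nor the pairs.

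We have $k!/(k-j)!\ge(k!)^{j/k}\ge(k/3)^j$, and likewise for $N-k$. The ratio of binomial coefficients is thus at least $(k(N-k)/(9N^2))^j$, which is at least $45^{-j}$ for large $l$. This proves (9).

Apply Lemma 9 to $p$. Since $\mu_j\ge d+2$, some nonzero $f\in H_j$ satisfies the $d+1$ linear conditions
$$\mathbb E\big[f(B')\,g_{T\cup B'}\big]=0,\qquad\mathbb E\big[f(B')\,\varphi(L(z_0,T\cup B'))\big]=0.$$
Scale $f$ so that $\max|f|=1$ and $\lambda f(B)=-|\lambda|$ for some $B$. Then $q=p+l^{-3}f\mathsf u_k$ is a distribution on the support of $p$, and $\sum_yq_yg_y=0$. Moreover,
$$\mathcal C(z_0,q)=\mathcal C(z_0,p)\ge\mathcal C(T\cup B,p)=\mathcal C(T\cup B,q)+l^{-3}|\lambda|.$$
The conclusion follows from Lemma 9. ∎

### C.3 Proofs of Theorem 6(1) and Theorem 4(3)

Take $\eta=\delta/2$ and let $\varphi$ be the identity. By (8), $\psi(e)=\frac s\gamma\big(\frac{D_k}{D_k-\gamma e}-1\big)$. Induction on $j\ge1$ gives
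$$\nabla^j\psi(e)=\frac{sD_k\,\gamma^{j-1}\,j!}{\prod_{i=0}^j\big(D_k-\gamma(e+i)\big)}.$$
For $0\le e\le k_*-j$, each factor in the product is a value of $D$ at a non-empty outcome. It is therefore positive and $O(l)$. Also $D_k\ge b_{11}\eta l$ and $j!\ge(j/3)^j$. By Lemma 13, there is a constant $c\in(0,1)$ such that, for all $1\le j\le k_*$,
$$d\le\mu_j-2\quad\Longrightarrow\quad\text{bias}\ge l^{-3}(cj/N)^j.\tag{10}$$

Let $d\le2^{(1-\delta)l}$. For large $l$, $\mu_{k_*}=2^{(1-\eta-o(1))l}\ge d+2$. Let $j\ge1$ be the least index with $\mu_j\ge d+2$. Then
$$2^j\le(N/j)^j\le\binom Nj\le l\binom N{j-1}\le l^2\mu_{j-1}\le l^2(d+1).$$
So (10) bounds the bias below by $l^{-3}\big(l^2(d+1)\big)^{-1-\log_2(1/c)}$, which is at least $(ld)^{-C}$ for a constant $C$. This proves Theorem 6(1).

In particular, for every $\delta$ and all large $l$, no surrogate with at most $2^{(1-\delta)l}$ scores has zero bias. This is the lower bound of Theorem 4(3).

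The upper bound holds for any loss. In Lemma 8, index the coordinates by the non-empty sets $z'$, and take $\Phi_{z'}(z)=1_{z=z'}$, $\Psi_{z'}(y)=L(z',y)-L(\emptyset,y)$ and $c'(y)=L(\emptyset,y)$. ∎

### C.4 Proof of Theorem 7

In both cases $\varphi''$ has finitely many zeros. Since $\gamma=0$ and $\rho$ is strictly decreasing, (4) holds for some $u\in U$, whatever the value of $\eta$.

By (8), $\psi(e)=\varphi(se/D_k)$. Let $P$ be the polynomial of degree at most $k_*$ that interpolates $\psi$ on $\{0,\dots,k_*\}$, and let $j=\deg P$. Since $\psi$ is increasing, $j\ge1$. The function $\nabla^j\psi$ is a nonzero constant on $\{0,\dots,k_*-j\}$. Lemma 13 therefore gives
$$\mathrm{CCdim}(\varphi\circ L)\ge\mu_j-1.$$

**The non-polynomial case.** Write $\psi=R/Q$, where the degrees of $R$ and $Q$ do not depend on $l$. The polynomial $PQ-R$ is nonzero and has $k_*+1$ roots, so $j\ge k_*-O(1)$. Hence $\mu_j=2^{(1-\eta-o(1))l}$, and $\eta$ is arbitrary. The upper bound was shown in Appendix C.3.

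**The polynomial case.** For large $l$ we have $j=n$, so $\mu_j=\Omega(l^n)$. On each layer $|z|=k$, the function $\varphi(L(\cdot,y))$ is a polynomial of degree at most $n$. Lemma 8 thus applies with $O(l^{n+1})$ scores. If $\gamma_1\gamma_2=0$, the loss is a polynomial of degree at most $n$ in $z$, or in $y$, on the whole cube. Then $O(l^n)$ scores suffice. ∎

## Appendix D. Proof of Theorem 6(2)

We approximate $L$ by an inner product of short vectors and then project randomly, as in Ben-David et al. (2002).

Fix the sizes $|z|=k$ and $|y|=m$. If $km=0$, the loss is constant on this block. Otherwise, let $b_{\max}=\max_{i,j}b_{ij}$ and $b_{\min}=\min\{b_{11},b_{10},b_{01}\}>0$, and put
$$\Lambda=b_0+b_{00}l+b_{\max}(k+m).$$
The denominator is at least each of $b_0$, $\min\{b_{00},b_{\min}\}\,l$ and $b_{\min}(k+m)/2$. Hence $c\Lambda\le D\le\Lambda$ for a constant $c\in(0,1)$. It follows that
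$$\Big|L-\frac A\Lambda\sum_{i<n}\Big(1-\frac D\Lambda\Big)^i\Big|\le L_{\max}(1-c)^n\le\frac\epsilon4$$
for some $n=O(\log(1/\epsilon))$.

Both $A/\Lambda$ and $D/\Lambda$ are affine functions, with bounded coefficients, of $\zeta=\langle z/\sqrt k,\,y/\sqrt m\rangle$. The approximation is therefore a polynomial $\sum_ic_i\zeta^i$ with $R:=\sum_i|c_i|\le\epsilon^{-O(1)}$. It is the inner product of
$$\bigoplus_i\mathrm{sign}(c_i)\sqrt{|c_i|}\,(z/\sqrt k)^{\otimes i}\qquad\text{and}\qquad\bigoplus_i\sqrt{|c_i|}\,(y/\sqrt m)^{\otimes i},$$
and both vectors have squared norm $R$.

There are at most $2^{l+1}$ such vectors. By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $O(l(1+R^2/\epsilon^2))$ preserves their inner products within $\epsilon/4$.

Give each of the $(l+1)^2$ blocks its own coordinates, set to zero for predictions and outcomes of other sizes. This approximates $L$ within $\epsilon/2$ by an inner product in dimension $O(l^3\epsilon^{-C'})$. Lemma 8 completes the proof. ∎

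## Appendix E. Future work

Theorem 4 gives the exponential rate in the third case, but it leaves open whether the dimension is always within a constant factor of $2^l$. We have also not determined the optimal exponent in Theorem 6, which may depend on the coefficients. Finally, the exponential bound uses the symmetry among labels, so losses with a different cost for each label would need another source of ties.
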